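\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Critical Cooling Schedule of Feature Selection with Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature Selection with Annealing (FSA) alternates gradient steps with the permanent removal of small coefficients. Its consistency theorem states that some slow enough schedule works when the dimension is fixed, and leaves the optimal schedule open. We determine this schedule for high-dimensional linear and logistic regression with independent Gaussian features. For every coefficient vector we give an explicit critical curve. Among schedules that meet a computational budget, those staying above the curve keep all relevant variables and converge linearly to the oracle error rate, and those falling below it lose a relevant variable. As a consequence, the inverse schedule used in practice, with explicit parameters, recovers the support in $1+o(1)$ passes over the data. Over a range of fixed signal-to-noise ratios it does so at the smallest sample size possible for any method, including the constant.
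\end{abstract}

\section{Introduction}

When features far outnumber observations, a learning algorithm saves most of its work if it can discard variables early and never read them again. The FSA algorithm of Barbu, She, Ding and Gramajo \cite{fsa} does this according to a cooling schedule. A theory for such an algorithm has to address several issues.
\begin{itemize}
\item \textbf{Dimension.} The number of features $M$ may be much larger than the sample size $N$.
\item \textbf{Irreversibility.} A removed variable never returns, so every one of the removals must be correct.
\item \textbf{Schedule.} One needs to know how many variables must be kept at each iteration.
\item \textbf{Optimality.} The sample size and the cost should be compared with the best that any method can achieve.
\end{itemize}

Theorem 2.1 of \cite{fsa} proves that FSA converges, and that for fixed $M$ and $N\to\infty$ there exists a schedule under which it is consistent. The schedule in that proof fits the full model to high accuracy before removing anything. The authors observe that their theory gives schedules that are much too slow, recommend an inverse schedule on empirical grounds, and pose the optimal schedule as an open problem.

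In this paper we replace the existence statement by a criterion that is necessary and sufficient up to factors $M^{\pm\delta}$, for any $\delta>0$. It applies to the unmodified algorithm with $M\gg N$, to both losses of the original theorem, and to every deterministic step size allowed there. It assumes independent Gaussian features and a budget on the work spent on irrelevant variables. The criterion yields a sharp sample size threshold, which the inverse schedule attains. We also show that in high-dimensional regression the two-stage schedule of the original proof needs strictly more observations, however long its first stage is.

\subsection{Related Works}

\noindent{\bf Annealing and pruning.} Sun et al.\ \cite{ofsa} prove selection consistency of an online version of FSA in low dimensions. The closest high-dimensional theory is that of slow kill, by She, Shen and Barbu \cite{slowkill}, which improves on earlier results for iterative hard thresholding \cite{jain}. It covers correlated designs, which we do not. Our result differs from it in three ways:
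\begin{enumerate}
\item The iteration analyzed there thresholds the whole coefficient vector, so a zeroed variable can return. Here removal is permanent.
\item We prove a matching necessary condition on the schedule.
\item Our constants are exact.
\end{enumerate}
Elesedy et al.\ \cite{imp} analyze permanent magnitude pruning. Their condition puts the true coefficient vector in the row space of the design, which fails almost surely for Gaussian designs with $M>N$.

\noindent{\bf Exact support recovery.} Screening followed by refitting goes back to \cite{sis,clean}, and sample sizes for the lasso and for marginal screening were obtained in \cite{lasso,frg}. The boundary $(1+\sqrt\theta)^2$ that appears below is familiar from \cite{gjwy,ups}, where the total signal-to-noise ratio vanishes. The polynomial-time method of Ndaoud and Tsybakov \cite{nt} has the optimal order of sample size. It spends an unspecified multiple of $k\log(M/k)$ observations on a pilot estimate, where $k$ is the sparsity. Roy et al.\ \cite{roy} attain the exact constant for $k=O(\log M)$. We know of no earlier polynomial-time method proved to attain it with $k=M^\theta$ and a fixed signal-to-noise ratio.

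\noindent{\bf Techniques.} The form of our criterion is inspired by Hajek's theorem for simulated annealing \cite{hajek}. Describing iterates by a scalar recursion plus Gaussian noise is the idea of state evolution \cite{bm,han}, which is usually developed for Lipschitz updates. Rotation invariance was used to describe the coordinates of M-estimators in \cite{ek,zsc}. Comparing with a run that knows the support is in the spirit of \cite{lasso}, and lower bounds by exchanging one variable appear in \cite{frg}. Removal by magnitude is discontinuous and is not rotation invariant. The new step is to restore the invariance by protecting the relevant variables together with one irrelevant variable, which changes nothing for as long as that variable would have survived.

\section{The FSA Algorithm and Its Critical Schedule}

Let $X\in\RR^{N\times M}$ have independent $\mathcal N(0,1)$ entries and rows $x_i^T$. The true coefficient vector is $\beta^*=s_*u$, where $s_*>0$ is fixed and $u$ is a unit vector with support $S$ of size $k$. Given $X$, the responses are independent with mean $f(x_i^T\beta^*)$ and follow one of two models:
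\begin{align*}
\mbox{Regression: }& y_i \mbox{ is Gaussian with fixed variance }\sigma^2>0, && f(t)=t, && \phi=\sigma^2;\\
\mbox{Classification: }& y_i\in\{0,1\}, && f(t)=1/(1+\exp(-t)), && \phi=1.
\end{align*}
The loss $F$ is the squared-error or logistic loss, so that $-\nabla F(\beta)=X^T(y-f(X\beta))$. We let $M\to\infty$ with
\begin{equation}
k/\log M\to\infty,\qquad N/k\to\infty,\qquad k\le M/2,\qquad \log N=O(\log M). \label{eq:regime}
\end{equation}
We write w.h.p.\ for ``with probability tending to one''. Norms are Euclidean or spectral.

\subsection{Algorithm Description}

A schedule is a deterministic sequence of integers $M=M_0\ge M_1\ge M_2\ge\cdots\ge k$.

\begin{algorithm}[htb]
\caption{{\bf Feature Selection with Annealing \cite{fsa}}}
\begin{algorithmic}[1]
\STATE Set $\beta^{(0)}=0$ and $A_0=\{1,\dots,M\}$.
\FOR{$e=1,2,\dots$}
\STATE Let $b^{(e)}$ equal $\beta^{(e-1)}-\eta\nabla F(\beta^{(e-1)})$ on $A_{e-1}$ and zero elsewhere.
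\STATE Let $A_e$ consist of the $M_e$ indices in $A_{e-1}$ with largest $|b^{(e)}_j|$, breaking ties by index.
\STATE Let $\beta^{(e)}$ equal $b^{(e)}$ on $A_e$ and zero elsewhere.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The step size $\eta$ is deterministic and may depend on $M$. We put $h=\eta N$ and assume $0<h\le1$ in regression and $0<h\le4$ in classification. Since $\|X\|^2\ge N$ w.h.p., this includes the ranges $\eta<1/\|X\|^2$ and $\eta<4/\|X\|^2$ of \cite{fsa}. The cost of iteration $e$ is counted as $NM_{e-1}$.

The coefficients take about $E_0=\lceil1/h\rceil$ iterations to reach their final order of magnitude. We call a schedule \textbf{economical} if
\begin{equation}
\frac1{E_0}\sum_{e=1}^{E_0}(M_e-k)=O\Big(\frac{k}{\log M}\Big). \label{eq:budget}
\end{equation}
There is no restriction on the number, the sizes or the times of the removals beyond \eqref{eq:budget}.

\subsection{The Critical Schedule}

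Let $(Z,Y)$ be distributed as $(x_i^Tu,y_i)$. Define $\psi_s=Y-f(sZ)$, $\kappa(s)=\EE f'(sZ)$ and $\kappa_*=\kappa(s_*)$. Starting from $s_0=0$ and $q_0=0$, define numbers $s_e$ and random variables $q_e$ by
\begin{equation}
s_{e+1}=(1-h\kappa(s_e))s_e+hs_*\kappa_*,\qquad
q_{e+1}=(1-h\kappa(s_e))q_e+h\psi_{s_e}. \label{eq:rec}
\end{equation}
The information per observation at iteration $e\ge1$ is $J_e=s_e^2/\EE q_e^2$. By Lemma \ref{lem:rec} it is nondecreasing in $e$, and runs from the squared marginal correlation to the Fisher information:
\[
J_1=\mathrm{Corr}(Z,Y)^2,\qquad J_\infty=s_*^2\kappa_*/\phi .
\]
In regression, solving \eqref{eq:rec} gives
\[
\frac1{J_e}=\frac{\sigma^2}{s_*^2}+\Big(\frac{he(1-h)^{e-1}}{1-(1-h)^e}\Big)^2 .
\]
Let $a_1\le\dots\le a_k$ be the values $|u_j|$, $j\in S$. The \textbf{critical schedule} is defined for $1\le e\le\infty$ by
\begin{equation}
M_e^*=M\exp(-\lambda_e^2/2),\qquad
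\lambda_e=\min_{1\le r\le k}\Big(a_r\sqrt{NJ_e}-\sqrt{2\log r}\Big)_+ . \label{eq:crit}
\end{equation}
Informally, $\lambda_e$ is the size of the weakest relevant coefficient at iteration $e$ in units of the noise, and $M_e^*$ is the number of irrelevant coefficients that exceed it.

\subsection{Sharp Convergence and Consistency Theorem}

\begin{theorem}\label{thm:main}
Consider regression or classification under \eqref{eq:regime}, fix $\delta\in(0,1)$, and let the schedule be economical.

(i) Suppose $M_e-k+1\ge M^{\delta}M_e^*$ for all $e\ge1$. Then w.h.p.\ no variable of $S$ is ever removed, and for constants $c,C>0$,
\[
\|\beta^{(e)}-\beta^*\|\le s_*\exp(-che)+C\sqrt{k/N}\qquad\mbox{for all } e .
\]
Moreover, w.h.p.\ $\beta^{(e)}$ converges to the maximum likelihood estimator on the final set of variables. This set is exactly $S$ if $M_e=k$ eventually.

(ii) Suppose $M_e-k+1\le M^{-\delta}M_e^*$ for some $e\ge1$, which may depend on $M$. Then w.h.p.\ a variable of $S$ is removed during the first $e$ iterations.

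(iii) Suppose $M_\infty^*\ge M^\delta$, and let the coordinates of $\beta^*$ be permuted uniformly at random. Then $\PP(\hat S=S)\to0$ for every estimator $\hat S$, even one that knows the values of the nonzero coefficients.
\end{theorem}

All proofs are given after the references. When $M^\delta M_1^*=O(k/\log M)$, part (i) applies to $M_e=k+\lfloor M^\delta M_e^*\rfloor$. Every schedule lying below this one is automatically economical, so part (ii) applies to all of them. In this sense \eqref{eq:crit} is the optimal cooling schedule. The criterion becomes a sample size threshold when the coefficients have equal magnitudes.

\begin{corollary}\label{cor:flat}
Let $|u_j|=k^{-1/2}$ on $S$, $k=M^{\theta+o(1)}$ and $N=(2n+o(1))k\log M$, with $\theta\in(0,1)$ and $n>0$ fixed. Put
\[
n_1=\frac{(\sqrt\theta+\sqrt{1-\theta})^2}{J_1},\qquad n_\infty=\frac{(1+\sqrt\theta)^2}{J_\infty}.
\]

(i) Let $n>\max(n_1,n_\infty)$. Run $N^{iter}$ iterations of the inverse schedule of \cite{fsa},
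\[
M_e=k+\Big\lfloor (M-k)\frac{(N^{iter}-2e)_+}{2e\mu+N^{iter}}\Big\rfloor,
\quad\mbox{with}\quad \mu=\frac{M\log^3M}{k},\quad N^{iter}=2\Big\lceil\frac{\sqrt{\log M}}{h}\Big\rceil .
\]
Then w.h.p.\ FSA selects exactly $S$ and has error $O(\sqrt{k/N})$. If $1/\eta=O(M)$, its total cost is $(1+o(1))MN$.

(ii) If $n<\max(n_1,n_\infty)$, every economical schedule ending at $k$ fails to select $S$ w.h.p.

(iii) If $n<n_\infty$, every estimator fails in the sense of Theorem \ref{thm:main}(iii).
\end{corollary}

The parameters in (i) do not involve $s_*$ or $\sigma$. The corollary shows that FSA attains the information-theoretic threshold whenever
\[
\frac{J_\infty}{J_1}\le\Big(\frac{1+\sqrt\theta}{\sqrt\theta+\sqrt{1-\theta}}\Big)^2 .
\]
The left side is $1+s_*^2/\sigma^2$ in regression and $1/(4\kappa_*)$ in classification. The right side exceeds $1$ for every $\theta$ and tends to $4$ as $\theta\to1$.

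\subsection{Comparison with Other Schedules}

The schedule $M_1=k$ is marginal screening. By Theorem \ref{thm:main} its threshold is $(1+\sqrt\theta)^2/J_1$, which is strictly larger than $\max(n_1,n_\infty)$. Thus annealing reduces the required sample size for all $\theta$ and $s_*$. Table \ref{tab:n} gives some values.

\begin{table}[htb]
\centering
\caption{Thresholds for $N/(2k\log M)$ in regression, computed from the formulas above.}\label{tab:n}
\begin{tabular}{ccccc}
\hline
$\theta$ & $s_*^2/\sigma^2$ & Marginal screening & FSA & Lower bound for all methods\\
\hline
0.5 & 0.4 & 10.20 & 7.29 & 7.29\\
0.8 & 0.9 & 7.58 & 3.99 & 3.99\\
0.8 & 4 & 4.49 & 2.25 & 0.90\\
\hline
\end{tabular}
\end{table}

At the other extreme is the two-stage schedule used in the consistency proof of \cite{fsa}. In high dimensions it does no better than marginal screening.

\begin{proposition}\label{prop:slow}
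Consider regression under \eqref{eq:regime} with $N=o(M)$, and suppose $\eta\|X\|^2\le1$ w.h.p. Let $M_e=M$ for $e<E$ and $M_e=k$ for $e\ge E$, where $E\ge1$ depends arbitrarily on $M$. If $M_1^*\ge M^\delta$ for a fixed $\delta\in(0,1)$, then w.h.p.\ a variable of $S$ is removed.
\end{proposition}

For $\max(n_1,n_\infty)<n<(1+\sqrt\theta)^2/J_1$ and $hE\to\infty$, this schedule lies above the critical curve and still fails. So Theorem \ref{thm:main}(i) is false without some upper restriction on the schedule. We do not claim that \eqref{eq:budget} is the weakest possible one.

\section{Conclusion and Future Work}

This paper identified the critical cooling schedule of FSA for high-dimensional linear and logistic regression, and used it to justify the inverse schedule with exact constants.

Two questions remain open. The first is whether a schedule violating \eqref{eq:budget} can succeed when $n_\infty<n<n_1$. The second concerns correlated features. There a relevant variable can be uncorrelated with the response \cite{clean}, so the critical curve must depend on the covariance, and our symmetry argument does not apply.

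\section*{Proofs of the Convergence and Consistency Results}

We treat both models together. The constants $c,C$ depend only on $s_*$, $\sigma$ and the constants implicit in \eqref{eq:regime} and \eqref{eq:budget}. All $o(\cdot)$ terms are uniform over iterations and variables. Put
\[
d_e=M_e-k,\qquad \eps=\sqrt{k/N},\qquad \omega=\sqrt{\eps\log(1/\eps)},\qquad \tau_e=\min(he,1),\qquad L=\sqrt{2\log M}.
\]
For $A\supseteq S$ let $p_A^2=(k+|A\setminus S|\log M)/N$. Define
\[
z=Xu,\quad \Pi=I-uu^T,\quad W_s=\mathrm{diag}\{f'(sz_i)\},\quad \nu(s)=\EE Z^2f'(sZ),\quad H_s=\kappa(s)\Pi+\nu(s)uu^T ,
\]
so that $H_s=\EE X^TW_sX/N$. On $[0,s_*]$, both $\kappa$ and $\nu$ take values in $[c_0,1/h]$ for a constant $c_0>0$.

The vector $v_A$ is $v$ with its coordinates outside $A$ set to zero. For $A\supseteq S$ this operation commutes with $\Pi$ and $H_s$. We write $X_A$ for the columns of $X$ in $A$, and $X_{I,A}$ for the rows of $X_A$ in $I$. Bold symbols $\bpsi_s,\bq_e\in\RR^N$ denote $\psi_s,q_e$ evaluated at the observations $(z_i,y_i)$. With an independent $z'\sim\mathcal N(0,I_N)$, the matrix $\tilde X=X\Pi+z'u^T$ is standard Gaussian and independent of $(z,y)$.

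We use the following standard facts \cite{ver,ball}.
\begin{itemize}
\item[(F1)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $\exp(-x^2/2)$.
\item[(F2)] The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, are within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2\exp(-x^2/2)$.
\item[(F3)] An average of $N$ i.i.d.\ variables of bounded subexponential norm is within $C(\sqrt{x/N}+x/N)$ of its mean with probability at least $1-2\exp(-x)$.
\item[(F4)] The norm of a symmetric $a\times a$ matrix is at most twice the largest absolute value of its quadratic form on a fixed set of at most $9^a$ unit vectors.
\item[(F5)] If $r$ is spherically symmetric in $\RR^a$ and $\|v\|\le1$, then $\PP(|v^Tr|>x\|r\|)\le2\exp(-ax^2/2)$.
\end{itemize}

\begin{lemma}\label{lem:rec}
The sequence $s_e$ is nondecreasing, $0\le s_*-s_e\le s_*(1-c_0h)^e$, and $c\tau_e\le s_e\le C\tau_e$. For $e\ge1$, the variable $\bar q_e=s_*\kappa_*q_e/s_e$ is a convex combination of $\psi_{s_0},\dots,\psi_{s_{e-1}}$ with deterministic weights, and
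\begin{equation}
\EE\bar q_l^{\,2}\ge\EE\bar q_l\bar q_e\ge\EE\bar q_e^{\,2}\ge\phi\kappa_*\qquad(1\le l\le e). \label{eq:cov}
\end{equation}
Finally, $J_e=(s_*\kappa_*)^2/\EE\bar q_e^{\,2}$ is nondecreasing and tends to $J_\infty$ as $he\to\infty$, uniformly in $h$.
\end{lemma}

{\em Proof.} Gaussian integration by parts gives $s\kappa(s)=\EE Zf(sZ)$, whose derivative is $\nu(s)$. Hence
\[
s_{e+1}-s_e=h\,\EE Z\psi_{s_e}=h\nu(\zeta)(s_*-s_e)
\]
for some $\zeta\in[s_e,s_*]$. Since $c_0h\le h\nu(\zeta)\le1$ and $s_{e+1}-s_e\le Ch$, the claims on $s_e$ follow by induction.

By \eqref{eq:rec}, $\bar q_1=\psi_0$ and $\bar q_{e+1}$ is a convex combination of $\bar q_e$ and $\psi_{s_e}$. For $s\in[0,s_*]$ write $\psi_s=\psi_{s_*}+\mathrm{sign}(Z)g_s$, where $g_s=|f(s_*Z)-f(sZ)|$ is nonincreasing in $s$. Then $\bar q_e=\psi_{s_*}+\mathrm{sign}(Z)\bar g_e$, where $\bar g_e$ is the corresponding average of $g_{s_0},\dots,g_{s_{e-1}}$. Thus $\bar g_e\ge g_{s_e}$, and so $\bar g_e\ge\bar g_{e+1}\ge0$. Since $\EE(\psi_{s_*}|Z)=0$ and $\EE\psi_{s_*}^2=\phi\kappa_*$, we have $\EE\bar q_l\bar q_e=\phi\kappa_*+\EE\bar g_l\bar g_e$. This gives \eqref{eq:cov}. Unrolling \eqref{eq:rec},
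\[
s_e(\EE\bar g_e^2)^{1/2}\le C\sum_{l<e}h(1-c_0h)^{e-1-l}(s_*-s_l)\le Che\,(1-c_0h)^{e-1},
\]
which gives the limit of $J_e$. $\Box$

\begin{lemma}\label{lem:conc}
W.h.p.\ the following hold for all $s,s'\in[0,s_*]$, all $S\subseteq B\subseteq A$ and all nonempty sets $I$ of rows.
\begin{itemize}
\item[(a)] $\|X_{I,B}\|\le C\sqrt{|I|\log(3N/|I|)}+C\sqrt N p_B$. In particular $\|X_B\|\le C\sqrt N(1+p_B)$.
\item[(b)] The $B\times A$ block of $X^TW_sX/N-H_s$ has norm at most $Cp_A(1+p_B)$.
\item[(c)] The numbers $\|z\|^2/N$, $z^T\bpsi_s/N$ and $\bpsi_s^T\bpsi_{s'}/N$ are within $C\sqrt{\log M/N}$ of their means.
\item[(d)] $\|(\Pi X^T\bpsi_s)_A\|\le CNp_A$.
\item[(e)] For fixed $K$ and all $t\in\RR^N$ with $\|t\|\le K\eps\sqrt N$, the remainder $\rho=f(sz+t)-f(sz)-W_st$ satisfies $\|X_B^T\rho\|\le C_K\sqrt N\,\|t\|(\omega+p_B)$.
\end{itemize}
\end{lemma}

{\em Proof.} W.h.p.\ all entries of $X$ and $y$ are at most $M$ in absolute value. The quantities in (b)--(d) are then Lipschitz in $s,s'$ with constants $M^{O(1)}$, so it suffices to treat a grid of $M^{O(1)}$ values. Note that $M^{O(1)}\exp(-k)\to0$, and that there are at most $M^d$ sets $A$ with $|A\setminus S|=d$.

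For (a), there are at most $(3N/m)^m$ sets of $m$ rows. Apply (F2) with $x^2=C(m\log(3N/m)+Np_B^2)$ and take a union bound.

For (b), the case $p_A\ge1$ follows from (a), because $W_s$ and $H_s$ are bounded. If $p_A<1$, apply (F4) to the $A\times A$ block. Its quadratic form at a unit vector $v$ is a centered average of the subexponential variables $f'(sz_i)(x_i^Tv)^2$. Now use (F3) with $x=CNp_A^2$ and a union bound.

Part (c) is (F3) with $x=C\log M$. For (d), given $(z,y)$, the vector $(\Pi X^T\bpsi_s)_A$ is a projection of a $\mathcal N(0,\|\bpsi_s\|^2I_{|A|})$ vector, and $\|\bpsi_s\|^2\le CN$ by (c). Use (F1) with $x^2=CNp_A^2$ and a union bound.

For (e), we have $|\rho_i|\le C\min(|t_i|,t_i^2)$. The set $I=\{i:|t_i|>\sqrt\eps\}$ has at most $K^2\eps N$ elements. Splitting $\rho$ along $I$ gives $\|X_B^T\rho\|\le C\|t\|(\sqrt\eps\,\|X_B\|+\|X_{I,B}\|)$, and (a) applies. $\Box$

\medskip
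For $P\supseteq S$, define the \textbf{protected run} $\mathrm{FSA}^P$ by changing Step 4: it keeps $P$, together with the $(M_e-|P|)_+$ other active variables of largest magnitude. Two properties follow by induction on the iterations.
\begin{itemize}
\item[(P1)] FSA and $\mathrm{FSA}^S$ coincide until FSA removes a variable of $S$.
\item[(P2)] For $i\notin S$, the runs $\mathrm{FSA}^S$ and $\mathrm{FSA}^{S\cup\{i\}}$ coincide until $\mathrm{FSA}^S$ removes $i$.
\end{itemize}
In both cases the agreement includes the gradient step preceding that removal. In the next two lemmas, $\beta^{(e)}$, $b^{(e)}$ and $A_e$ refer to $\mathrm{FSA}^S$ with an economical schedule. We compare this run with
\[
\bar\beta^{(e)}=s_eu+\xi^{(e)},\qquad \xi^{(e)}=\Pi X^T\bq_e/N .
\]

\begin{lemma}\label{lem:l2}
On the event of Lemma \ref{lem:conc}, for large $M$ and all $e\ge1$,
\[
\|(\beta^{(e)}-\bar\beta^{(e)})_S\|=o(\tau_e\eps),\qquad \|\beta^{(e)}-s_eu\|\le C\eps .
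\]
\end{lemma}

{\em Proof.} Write $p_l=p_{A_l}$, which is deterministic and nonincreasing, and $w_l=h(1-c_0h)^{e-1-l}$. Since $hE_0\le5$, condition \eqref{eq:budget} gives $h\sum_{l=1}^{E_0}p_l^2\le C\eps^2$, and $p_l\le C\eps$ for $l\ge E_0$. Consequently
\begin{equation}
\tau_lp_l^2\le C\eps^2,\qquad \sum_{l=0}^{e-1}w_l\le C\tau_e,\qquad \sum_{l=1}^{e-1}w_lp_l^2\le C\eps^2,\qquad \sum_{l=1}^{e-1}w_lp_l\le C\eps, \label{eq:sums}
\end{equation}
where the last bound uses Cauchy--Schwarz. The first bound also gives $\tau_lp_l\le C\eps$.

We prove by induction on $e$ that
\begin{equation}
\|(\beta^{(e)}-\bar\beta^{(e)})_B\|\le C\tau_ep_B\big(\omega+\sqrt{\log M/k}\big)\qquad\mbox{for } S\subseteq B\subseteq A_e. \label{eq:ind}
\end{equation}
Lemmas \ref{lem:rec} and \ref{lem:conc}(d) give $\|\xi^{(l)}_{A_l}\|\le C_1\tau_lp_l$. Let $v^{(l)}=\beta^{(l)}-s_lu$. For large $M$, the bound \eqref{eq:ind} at iteration $l$ implies
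\begin{equation}
\|v^{(l)}\|\le(C_1+1)\tau_lp_l . \label{eq:hyp}
\end{equation}
The induction step uses only \eqref{eq:hyp} for $1\le l<e$, together with $v^{(0)}=0$, so the constants do not grow with $e$.

Fix $S\subseteq B\subseteq A_e$ and $l<e$. By \eqref{eq:sums}, \eqref{eq:hyp} and Lemma \ref{lem:conc}(a), the vector $t=Xv^{(l)}$ satisfies
\[
\|t\|\le C\sqrt N(1+p_l)\tau_lp_l\le C\eps\sqrt N .
\]
Write $y-f(X\beta^{(l)})=\bpsi_{s_l}-W_{s_l}t-\rho$, with $\rho$ as in Lemma \ref{lem:conc}(e). Since $H_{s_l}\xi^{(l)}=\kappa(s_l)\xi^{(l)}$, the recursion \eqref{eq:rec} gives
\[
\bar\beta^{(l+1)}=\bar\beta^{(l)}+h(\EE Z\psi_{s_l})u-hH_{s_l}\xi^{(l)}+h\Pi X^T\bpsi_{s_l}/N .
\]
Subtract this from the gradient step and use $\xi^{(l)}=v^{(l)}-(\beta^{(l)}-\bar\beta^{(l)})$. We obtain
\begin{align*}
(\beta^{(l+1)}-\bar\beta^{(l+1)})_B&=(I-hH_{s_l})(\beta^{(l)}-\bar\beta^{(l)})_B+hR^{(l)}_B,\\
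R^{(l)}&=\Big(H_{s_l}-\frac{X^TW_{s_l}X}N\Big)v^{(l)}-\frac{X^T\rho}N+\Big(\frac{z^T\bpsi_{s_l}}N-\EE Z\psi_{s_l}\Big)u .
\end{align*}
By parts (b), (e) and (c) of Lemma \ref{lem:conc}, and because $p_B\le p_l$,
\begin{align*}
\|R^{(l)}_B\|&\le C\tau_lp_l\big[p_l(1+p_B)+(1+p_l)(\omega+p_B)\big]+C\sqrt{\log M/N}\\
&\le C\tau_l(1+p_B)(\omega p_l+p_l^2)+C\sqrt{\log M/N}.
\end{align*}
We have $\|I-hH_{s_l}\|\le1-c_0h$, $\tau_0=0$ and $\tau_l\le\tau_e$. Summing with \eqref{eq:sums} yields
\[
\|(\beta^{(e)}-\bar\beta^{(e)})_B\|\le\sum_{l<e}w_l\|R^{(l)}_B\|\le C\tau_e\big[(1+p_B)\eps(\omega+\eps)+\eps\sqrt{\log M/k}\big].
\]
Since $(1+p_B)\eps\le2p_B$ and $\eps\le\omega$, this is \eqref{eq:ind}. The lemma follows from \eqref{eq:ind} with $B=S$ and from \eqref{eq:hyp}. $\Box$

\medskip
We now turn this bound on the relevant coordinates into a bound on every active coordinate. Call $e$ a \textbf{removal time} if $M_e<M_{e-1}$. There are fewer than $M$ of them. Put $\bq_\infty=\bpsi_{s_*}$ and define
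\[
G_j^{(e)}=\tilde X_j^T\bq_e/\|\bq_e\|\quad(1\le e\le\infty),\qquad T_j^{(e)}=Nb_j^{(e)}/\|\bq_e\|\quad(1\le e<\infty).
\]
Given $(z,y)$, the sequences $(G_j^{(e)})_e$ are independent and identically distributed over $j$. Each is a centered Gaussian process with unit variances.

\begin{lemma}\label{lem:sup}
W.h.p., for all removal times $e$ and all $j\in A_{e-1}$,
\[
T_j^{(e)}=(1+o(1))\,u_j\sqrt{NJ_e}+G_j^{(e)}+o(L).
\]
\end{lemma}

{\em Proof.} Fix $e$ and $P\supseteq S$. Let $r^P=\Pi(b^{(e)}-\xi^{(e)})_P$, with $b^{(e)}$ taken from $\mathrm{FSA}^P$. Let $Q$ be an orthogonal matrix that fixes $u$ and every coordinate vector outside $P$. The data $(XQ^T,y)$ have the same law as $(X,y)$ and the same $z$.

Under this change of data, $\xi^{(e)}$ and all iterates of $\mathrm{FSA}^P$ are multiplied by $Q$. Indeed, by induction the fitted values are unchanged. So are the coordinates outside $P$, and these alone determine the removals. Thus $r^P$ is spherically symmetric in the space of vectors supported on $P$ and orthogonal to $u$, whose dimension is at least $k-1$.

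Let $x^2=6\log M/(k-1)$, so that $x=o(1)$. By (F5) and a union bound over at most $M^2$ events, w.h.p.\ at all removal times
\[
|r^S_j|\le x\|r^S\|\quad(j\in S),\qquad |r_i^{S\cup\{i\}}|\le x\|r^{S\cup\{i\}}\|\quad(i\notin S).
\]
Suppose $i\in A_{e-1}\setminus S$. By (P2), $r^{S\cup\{i\}}$ is $r^S$ with the additional coordinate $b_i^{(e)}-\xi_i^{(e)}$. The second inequality therefore gives $|b_i^{(e)}-\xi_i^{(e)}|\le2x\|r^S\|$. By Lemma \ref{lem:l2}, both $\|r^S\|$ and $|u^Tb^{(e)}-s_e|$ are $o(\tau_e\eps)$. As $x\eps=O(L/\sqrt N)$, we conclude that
\[
b_j^{(e)}=(1+o(1))s_eu_j+\xi_j^{(e)}+o(\tau_eL/\sqrt N)\qquad(j\in A_{e-1}).
\]

It remains to rescale. Lemmas \ref{lem:rec} and \ref{lem:conc}(c) give $\|\bq_e\|^2=(1+o(1))N\EE q_e^2$, which is of order $N\tau_e^2$. Also
\[
N\xi_j^{(e)}/\|\bq_e\|=G_j^{(e)}-u_j\,z'^T\bq_e/\|\bq_e\| ,
\]
and w.h.p.\ $|z'^T\bq_e|/\|\bq_e\|\le2L=o(\sqrt{NJ_e})$ at all removal times. $\Box$

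\medskip
Let $V_j=\sup_{1\le e\le\infty}|G_j^{(e)}|$. Rank the variables of $S$ so that the one of rank $r$ has $|u_j|=a_r$. The next lemma does not involve the schedule.

\begin{lemma}\label{lem:gauss}
Condition on any $(z,y)$ satisfying Lemma \ref{lem:conc}(c). Then $\EE V_j\le C$. Moreover, for fixed $\gamma\in(0,1)$ and any deterministic set $\mathcal E$ of at most $M$ times in $\{1,2,\dots,\infty\}$, the following hold w.h.p.
\begin{itemize}
\item[(a)] For all $r$, the variable $j\in S$ of rank $r$ has $V_j\le\sqrt{2\log r}+o(L)$.
\item[(b)] For all $1\le m\le M$, fewer than $m$ variables $i\notin S$ have $V_i>\sqrt{2\log(M/m)}+o(L)$.
\item[(c)] For each $e\in\mathcal E$, some $j\in S$ has $|u_j|\sqrt{NJ_e}\le\lambda_e+L$ and $|u_j\sqrt{NJ_e}+G_j^{(e)}|\le\lambda_e+3\gamma L$.
\item[(d)] For $e\in\{1,\infty\}$ and each choice of sign, at least $\log M$ variables $i\notin S$ have $\pm G_i^{(e)}\ge(1-\gamma)L$.
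\end{itemize}
\end{lemma}

{\em Proof.} By Lemmas \ref{lem:rec} and \ref{lem:conc}(c), each $\bq_e$ is proportional to a convex combination of the $\bpsi_s$ whose norm is at least $c\sqrt N$. Hence
\[
c\sqrt N\,V_j\le\sup_{0\le s\le s_*}|\tilde X_j^T\bpsi_s|\le|\tilde X_j^T\bpsi_0|+\int_0^{s_*}|\tilde X_j^TW_sz|\,ds .
\]
The right side has mean at most $C\sqrt N$, so $\EE V_j\le C$. Since $V_j$ is $1$-Lipschitz in $\tilde X_j$, (F1) gives $\PP(V_j>C+x)\le\exp(-x^2/2)$.

For (a), take $x^2=2\log r+4\log\log M$ and sum over $r$.

For (b), take $x^2=2\log(M/m)+4\log\log M$. By Markov's inequality, $m$ or more variables exceed $C+x$ with probability at most $1/\log^2M$. Take a union bound over the $m$ that are powers of two, and round any other $m$ down to a power of two.

For (c), let $r$ attain the minimum in \eqref{eq:crit}, and put $m_j=|u_j|\sqrt{NJ_e}$. Every $j$ of rank at most $r$ has $m_j\le\lambda_e+\sqrt{2\log r}\le\lambda_e+L$. If $\sqrt{2\log r}\le2\gamma L$, the variable of rank one works by (a). Otherwise let $x_j=\min(m_j,\sqrt{2\log r}-\gamma L)$, and consider the $r$ independent events
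\[
\mathrm{sign}(u_j)G_j^{(e)}\in[-x_j-1,-x_j].
\]
Each implies $|u_j\sqrt{NJ_e}+G_j^{(e)}|\le\lambda_e+\gamma L+1$. For large $M$, each has probability at least
\[
(2\pi)^{-1/2}\exp\big(-(\sqrt{2\log r}-\gamma L/2)^2/2\big)\ge M^{\gamma^2}/r .
\]
So all of them fail with probability at most $\exp(-M^{\gamma^2})$, which we sum over $\mathcal E$.

In (d), each count is binomial with mean $M^{1-(1-\gamma)^2+o(1)}$, and Chebyshev's inequality applies. $\Box$

\medskip
{\em Proof of Theorem \ref{thm:main}.}

\textbf{Part (i):} Let $e$ be a removal time and put $x=\sqrt{2\log(M/(d_e+1))}\le L$. The hypothesis says $\lambda_e^2\ge x^2+\delta L^2$, so $\lambda_e\ge x+\delta L/3$. By Lemmas \ref{lem:sup} and \ref{lem:gauss}(a), every $j\in S$ has
\[
|T_j^{(e)}|\ge(1-o(1))\lambda_e-o(L)\ge x+\delta L/4 .
\]
By Lemmas \ref{lem:sup} and \ref{lem:gauss}(b) with $m=d_e+1$, at most $d_e$ active variables outside $S$ have $|T_i^{(e)}|>x+o(L)$. Thus the $k+d_e$ largest coordinates of $b^{(e)}$ include all of $S$. This holds at all removal times simultaneously, so by (P1) FSA coincides with $\mathrm{FSA}^S$ forever. Lemmas \ref{lem:rec} and \ref{lem:l2} then give the error bound.

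After the last removal, the algorithm is gradient descent on a fixed set $A$ with $p_A\le C\eps$. Lemma \ref{lem:conc}(b) at $s=0$ gives $\|X_A^TX_A/N-I\|=o(1)$. Hence $F$ restricted to $A$ is strictly convex, and its gradient has Lipschitz constant less than $2/\eta$. Each step therefore decreases $F\ge0$ by at least a fixed positive multiple of the squared gradient norm, and the gradient tends to zero. The iterates are bounded and each cluster point is the unique minimizer, so they converge to it.

\textbf{Part (ii):} The difficulty is that variables which would be large at iteration $e$ might have been removed earlier. We show that enough of them are large at all earlier times.

The hypothesis implies $M_e^*\ge1$, so $\lambda_e\le L$. Condition on $(z,y)$ as in Lemma \ref{lem:gauss}, and fix a small $\gamma>0$. Call $i\notin S$ \emph{persistent} if $G_i^{(l)}\ge\lambda_l+4\gamma L$ for all $1\le l\le e$. Decompose
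\[
G_i^{(l)}=\alpha_lG_i^{(e)}+U_i^{(l)},\qquad \alpha_l=\frac{\bq_l^T\bq_e}{\|\bq_l\|\|\bq_e\|},
\]
where the process $U_i$ is independent of $G_i^{(e)}$. By \eqref{eq:cov} and Lemma \ref{lem:conc}(c), $\alpha_l\ge\sqrt{J_l/J_e}-o(1)$. By \eqref{eq:crit} and $J_l\le J_e$, we also have $\lambda_l\le\sqrt{J_l/J_e}\,\lambda_e$. So for any constant $C_2$ and large $M$, the variable $i$ is persistent as soon as
\[
G_i^{(e)}\ge\lambda_e+5\gamma L\sqrt{J_\infty/J_1}\qquad\mbox{and}\qquad \max_{l\le e}|U_i^{(l)}|\le C_2 .
\]
Since $|U_i^{(l)}|\le2V_i$ and $\EE V_i\le C$, we can choose $C_2$ so that the second event has probability at least $1/2$. Since $\lambda_e\le L$, we can choose $\gamma$ so that the first has probability at least $M^{-\delta/2}\exp(-\lambda_e^2/2)$ for large $M$. The number of persistent variables is then binomial with mean at least
\[
M^{-\delta/2}M_e^*/4\ge M^{\delta/2}(d_e+1)/4 ,
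\]
so w.h.p.\ it exceeds $d_e$.

Suppose that FSA removes no variable of $S$ in the first $e$ iterations, so that it agrees with $\mathrm{FSA}^S$. At each removal time $l\le e$, Lemmas \ref{lem:sup} and \ref{lem:gauss}(c) give a variable $j\in S$ with $|T_j^{(l)}|\le\lambda_l+3\gamma L+o(L)$. Every active persistent variable has $T_i^{(l)}\ge\lambda_l+4\gamma L-o(L)$. As $j$ is kept, these variables are kept too. By induction $A_e$ contains $S$ and all persistent variables, which contradicts $|A_e|=k+d_e$.

\textbf{Part (iii):} A \emph{neighbor} of a vector is obtained by moving one nonzero coefficient to a position that holds a zero. Given the data, call a vector \emph{ambiguous} if at least $\log M$ of its neighbors have likelihood no smaller than its own. We first show that each fixed $\beta^*$ is ambiguous w.h.p.

The hypothesis says $\lambda_\infty\le\sqrt{1-\delta}\,L$. Choose $\gamma>0$ with $\sqrt{1-\delta}+4\gamma<1$. Take $j$ from Lemma \ref{lem:gauss}(c) with $e=\infty$, and put $m=|u_j|\sqrt{NJ_\infty}\le2L$ and $\chi=\mathrm{sign}(u_j)$. Then $\beta_j^*=O(L/\sqrt N)=o(\eps)$. For $i\notin S$, let $\beta^*+v$ be the neighbor that moves $\beta_j^*$ to position $i$. Its log-likelihood ratio against $\beta^*$ is
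\[
\Lambda_i=\frac1\phi\int_0^1v^TX^T\big(y-f(s_*z+tXv)\big)\,dt
=\frac1\phi\Big[v^TX^T\bpsi_{s_*}-N\beta_j^{*2}(\kappa_*+o(1))\Big].
\]
Here we used Lemma \ref{lem:conc}(a), (b) and (e) with $A=B=S\cup\{i\}$, and $v^TH_{s_*}v=(2\kappa_*+o(1))\beta_j^{*2}$.

Next, $X=\tilde X+(z-z')u^T$ and $u^Tv=-\beta_j^*u_j=o(|\beta_j^*|)$. W.h.p.\ $(z-z')^T\bpsi_{s_*}=O(L\sqrt N)$ and $\|\bpsi_{s_*}\|^2=(1+o(1))N\phi\kappa_*$. All $|G^{(\infty)}_i|$ are at most $2L$ by Lemma \ref{lem:gauss}(a) and (b). Therefore
\[
\Lambda_i=m\big[\chi G_i^{(\infty)}-(m+\chi G_j^{(\infty)})+o(L)\big]\ge m\big[\chi G_i^{(\infty)}-\lambda_\infty-3\gamma L-o(L)\big].
\]
By Lemma \ref{lem:gauss}(d), this is positive for at least $\log M$ indices $i$.

Under the random permutation, the posterior is proportional to the likelihood on the set of rearrangements of $\beta^*$. Distinct vectors with the same support $\hat S$ have disjoint sets of neighbors, because a neighbor and $\hat S$ determine the original vector. Hence the ambiguous vectors with support $\hat S$ have total posterior mass at most $1/\log M$. It follows that
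\[
\PP(\hat S=S)\le\PP(\beta^*\mbox{ is not ambiguous})+1/\log M\to0.\qquad\Box
\]

\medskip
{\em Proof of Corollary \ref{cor:flat}.} The minimum in \eqref{eq:crit} is attained at $r=k$, so uniformly in $e$,
\begin{equation}
\log M_e^*/\log M=1-\big(\sqrt{nJ_e}-\sqrt\theta\big)_+^2+o(1). \label{eq:exp}
\end{equation}

For (i), let $E=N^{iter}/2$. Then
\[
\sum_{e\ge1}d_e\le\sum_{e=1}^E\frac{ME}{e\mu+E}\le\frac{ME}\mu\log(1+\mu)=O\Big(\frac{Ek}{\log^2M}\Big).
\]
As $E=O(E_0\sqrt{\log M})$, the schedule is economical. Take $\delta>0$ small. For $e\le E/2$ we have $d_e+1\ge(M-k)/(\mu+2)=M^{\theta+o(1)}$, while $n>n_1$ gives $M_e^*\le M_1^*\le M^{\theta-2\delta}$. For $e>E/2$, Lemma \ref{lem:rec} gives $J_e=J_\infty-o(1)$, and $n>n_\infty$ gives $M_e^*\le M^{-\delta}$. So Theorem \ref{thm:main}(i) applies. At $e=N^{iter}$ its exponential term is $o(\eps)$, because $\eps$ is of order $1/\sqrt{\log M}$. The cost is $MN+O(NEk)$. If $1/\eta=O(M)$, then $NEk=O(Mk\sqrt{\log M})=o(MN)$.

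If $n<n_\infty$, then \eqref{eq:exp} gives $M_e^*\ge M_\infty^*\ge M^\delta$ for some $\delta>0$ and all $e$. This proves (iii). It also proves (ii) in this case, by Theorem \ref{thm:main}(ii) at an iteration with $M_e=k$.

If $n<n_1$, take $e=\lceil tE_0\rceil$ for a small constant $t>0$. By \eqref{eq:budget} and monotonicity, $d_e+1\le M^{\theta+o(1)}$. By Lemma \ref{lem:rec}, $\bar q_e$ is an average of variables $\psi_s$ with $s\le s_{e-1}\le Ct$, so $J_e\le J_1+Ct$. For small $t$ and $\delta$, \eqref{eq:exp} gives $M_e^*\ge M^{\theta+2\delta}$, and Theorem \ref{thm:main}(ii) applies. $\Box$

\medskip
{\em Proof of Proposition \ref{prop:slow}.} No variable is removed before iteration $E$, so
\[
b^{(E)}=X^Tg(XX^T)y,\qquad g(t)=\frac{1-(1-\eta t)^E}{t}.
\]
On $(0,1/\eta]$, the function $g$ is positive and nonincreasing, and $tg(t)$ is nondecreasing. By (F2), w.h.p.\ the eigenvalues of $XX^T$ are $M(1+O(\sqrt{N/M}))$. Thus
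\[
b^{(E)}/g(\|X\|^2)=X^T(y+y'),\qquad \|y'\|\le C\sqrt{N/M}\,\|y\|,
\]
where $y'$ is a function of $(XX^T,y)$. Set $y'=0$ when the spectral bounds fail.

The pair $(XX^T,y)$ is unchanged when $X$ is replaced by $XQ^T$ with $Q$ orthogonal and $Qu=u$. So $\Pi X^Ty'$ is spherically symmetric in $u^\perp$, and its norm is at most $C\sqrt N\|y\|$. By (F5), w.h.p.\ all its coordinates are $o(L\|y\|)$. Also $z^Ty'=o(N)$, $z^Ty/\|y\|=(1+o(1))\sqrt{NJ_1}$ and $\bq_1=hy$. Rescaling as in Lemma \ref{lem:sup}, we get for all $j$
\[
\frac{b_j^{(E)}}{g(\|X\|^2)\|y\|}=(1+o(1))\,u_j\sqrt{NJ_1}+G_j^{(1)}+o(L).
\]
The hypothesis gives $\lambda_1\le\sqrt{1-\delta}\,L$. Apply Lemma \ref{lem:gauss}(c) and (d) with $e=1$ and $\sqrt{1-\delta}+4\gamma<1$. Some variable outside $S$ then has a larger magnitude than some variable in $S$, so the $k$ variables kept do not include all of $S$. $\Box$

\end{document}
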